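# Exact Conditioning on ω-Regular Properties by Resetting Markov Chains with Known Minimal Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that can reset an unknown finite-state Markov chain can force it to execute a run satisfying any ω-regular property $\varphi$ of probability $p_\varphi>0$. We ask whether this run can be distributed *exactly* as the chain conditioned on $\varphi$. We show that it can, if the monitor observes states, may randomize, and knows a lower bound on the positive transition probabilities. For a fixed bound and property, our monitor makes $O(\log^* n/p_\varphi)$ expected resets on chains with $n$ states, without knowing $n$ or $p_\varphi$. For every non-safety ω-regular property, the factor $\log^* n$ is optimal among monitors whose expected number of steps before the last reset is at most $1/p_\varphi$ times an elementary function of $n$. Without a restriction on steps, the factor can be made to grow arbitrarily slowly, but it cannot be made constant.

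## 1 Introduction

Resets make it possible to enforce liveness properties in stochastic systems. Esparza, Kiefer, Křetínský, and Weininger [7] consider an unknown finite-state Markov chain and an ω-regular property $\varphi$ of probability $p_\varphi>0$. Their monitors almost surely reset finitely often and leave behind a *final run* that satisfies $\varphi$. Their *cautious* monitor needs no prior knowledge. Their *bold* monitor uses a lower bound $q$ on the transition probabilities, and makes at most $1/(p_\varphi(1-\varepsilon))$ expected resets. Esparza and Grande [6] showed that enforcement remains possible when only the labels of the states are visible.

These results guarantee a correct final run, but not a typical one. Consider a state $u$ that loops with probability $1/2$ and otherwise moves to an absorbing goal $g$, and let $\varphi=\mathbf F g$. The cautious monitor aborts every run that takes the loop. The bold monitor aborts every run that takes it more than a fixed number of times. So some correct behaviours disappear. It follows from [7, Lemma 2] that the bold monitor is within total variation distance $\varepsilon$ of the conditioned chain, but such a bound says nothing about rare behaviours, which are often the ones a tester is looking for.

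Call a monitor *faithful* if its final run has distribution exactly $\mathbb P[\,\cdot\mid\varphi]$. For a safety property, ordinary rejection sampling is faithful. For other properties it is not clear that faithful monitors exist. A monitor must abort bad runs after finite time, and so it will sometimes abort good ones. It must then compensate for these mistakes exactly, without knowing their probabilities, and it can watch only one run forever.

We show that the bound $q$ used by the bold monitor suffices: given $q$, every ω-regular property has a randomized faithful monitor that observes states (Theorem 1). On chains whose product with an automaton for $\varphi$ has $n$ states, it makes $O(\log^*(n/q)/p_\varphi)$ expected resets. Its expected number of steps exceeds the bound of [7] for the bold monitor by a factor of at most $O(\log^*(n/q))$ (Theorem 2).

The iterated logarithm is inherent in the problem. Fix a non-safety property and $q=1/2$. The worst-case expected number of resets is then as follows.

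| Requirement | Expected resets | Source |
|---|---|---|
| Final run satisfies $\varphi$ | $O(1/p_\varphi)$ | [7] |
| Faithful, with at most (elementary in $n$)$/p_\varphi$ expected steps | $\Theta(\log^* n/p_\varphi)$ | Theorems 2, 3 |
| Faithful, steps unrestricted | $O(\psi(n)/p_\varphi)$ for any nondecreasing unbounded $\psi$, but not $O(1/p_\varphi)$ | Theorems 2, 3 |
| Faithful, observing labels only | cannot be finite | Proposition 1 |

Without a bound $q$, no monitor for a non-safety property is faithful (Proposition 1). All these negative results hold even if we only demand that every set of runs keeps a fixed fraction of its conditional probability.

**Related work.** Exact sampling from the *stationary* distribution of an unknown chain was studied by Asmussen, Glynn, and Thorisson [2] and by Lovász and Winkler [12]. From this area we borrow Bernoulli factories [9,10], and the idea of using one to select a component of an infinite mixture [2,8]. Those algorithms halt and return a state, whereas ours must let the system execute an infinite run. Resets are used to compute conditional probabilities in *known* models [3]. Distribution-preserving enforcement has been studied for generators of *finite* words [11], where rejection sampling is available. Our test for bottom components is a variant of the one by Daca et al. [5], on which [7] also builds. To our knowledge, faithful monitors for ω-regular properties have not been considered before.

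**Appendix.** The proof of the bound on the number of steps is in Appendix A.

## 2 Preliminaries

**Markov chains.** Chains are finite and labelled, and have one initial state, from which all states are reachable. The *edges* of a chain are its transitions of positive probability. We denote the set of edges by $E$, and the least probability of an edge by $p_{\min}$. For a run $s_0s_1\cdots$ we write $\pi_t=s_0\cdots s_t$. Almost every run reaches a bottom strongly connected component (BSCC) and traverses all its edges infinitely often [4].

Logarithms are binary, and $\log^*$ is the iterated logarithm. A function is *elementary* if it is bounded by a tower of exponentials of fixed height.

**Product chain.** Fix a deterministic Rabin automaton for $\varphi$. A monitor can run it alongside the chain, and the runs of the chain and of the product correspond bijectively, with the same probabilities. So we work with the product. It has $n$ states, and its largest strongly connected component has $c$ states. A set of states is *good* if it satisfies the Rabin condition. A run satisfies $\varphi$ iff the set of states it visits infinitely often is good.

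**Monitors.** Let $\rho_1,\rho_2,\ldots$ be independent runs. In its $j$-th *attempt* a monitor reads $\rho_j$ state by state. It may at any moment *reset*, which starts the next attempt. Its decisions depend on private randomness and on everything it has read. Let $R$ be the number of resets, and $T$ the number of steps before the last reset. If $R<\infty$, the *final run* is $\rho_{R+1}$.

**Definition 1.** Let $p_\varphi>0$ and $0<\delta\le1$. A monitor *enforces* $\varphi$ on a chain if almost surely $R<\infty$ and the final run satisfies $\varphi$. It is *$\delta$-faithful* if moreover
$$\mathbb P[\rho_{R+1}\in X]\ \ge\ \delta\cdot\mathbb P[X\mid\varphi]$$
for every measurable set $X$ of runs. It is *faithful* if it is $1$-faithful, in which case equality holds for all $X$.

Statements about a class of chains refer to its members with $p_\varphi>0$. Every enforcing monitor satisfies $\mathbb E(R)+1\ge1/p_\varphi$, because $1\le\sum_{j\ge1}\mathbb P[R\ge j-1]\,p_\varphi$.

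**Bernoulli factories.** We use the following result of Huber.

**Fact 1** ([9, Theorem 1], with $\epsilon=1/2$). *There is a randomized algorithm which, given $\lambda>1$ and independent flips of a coin with unknown heads probability $x\in[0,1/(2\lambda)]$, returns heads with probability exactly $\lambda x$. It uses at most $19\lambda$ flips in expectation.*

## 3 The faithful monitor

In this section the monitor knows a number $q$ with $0<q\le\min\{p_{\min},1/2\}$. Put $\ell=\lceil1/q\rceil$. Then $(1-q)^\ell\le1/2$, $\ell\le2/q$, and every state has at most $\ell$ successors.

We partition the good runs into infinitely many cells. Membership in a cell is determined by a finite test followed by a safety condition. The monitor picks a cell, samples a prefix that passes the test, and then watches the safety condition. The difficulty is to pick the cell with exactly the right probability, and to do so cheaply.

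### 3.1 Candidates and checkpoints

**Candidates.** Fix a run. If $s_t$ occurs before time $t$, the *candidate* $K_t$ is the set of states reachable from $s_t$ along edges of $\pi_t$. Otherwise $K_t=\bot$. A time $t\ge1$ is a *discovery* if the edge $(s_{t-1},s_t)$ has not been traversed before. We use three observations.

- **(K1)** A candidate $K_t$ is strongly connected by edges of $\pi_t$, since every state of $\pi_t$ reaches $s_t$. Hence it is a BSCC iff no edge of $E$ leaves it, and if it contains a BSCC then it equals that BSCC.
- **(K2)** If $K_t\ne\bot$ and $s_{t+1}\in K_t$, then $K_{t+1}=K_t$.
- **(K3)** If $t\ge1$ is not a discovery, then $K_{t-1}\neq\bot$ and $s_t\in K_{t-1}$, and so $K_t=K_{t-1}$.

**Strength.** Suppose $K_t\neq\bot$, there are $i$ discoveries up to time $t$, and the last one is $b$. The time $t$ is *$k$-strong* if every state of $K_t$ occurs at least $\ell(k+i)$ times among $s_b,\ldots,s_{t-1}$. The next lemma is the argument of [5], in the conditional form we need.

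**Lemma 1.** *Let $\theta$ be a stopping time that is almost surely a discovery (for example, $\theta=1$). Given $\pi_\theta$, the probability that some $k$-strong time $t\ge\theta$ has a candidate that is not a BSCC is at most $2^{-k}$.*

*Proof.* Condition on the path up to the $i$-th discovery $b$, and suppose $b\ge\theta$. By (K3) the candidate is constant until the next discovery. If it is defined and not a BSCC, fix an edge $(s,s')$ leaving it. Traversing this edge would be a discovery. So a $k$-strong time can precede the next discovery only if the next $\ell(k+i)$ departures from $s$ all avoid this edge. This has probability at most $2^{-k-i}$. Sum over $i\ge1$. ∎

**Probes.** A *schedule* is a sequence $4=N_0<N_1<\cdots$ of powers of two. Put $k_m=2+3\log N_{m+1}$. A *probe of level $m$* is an attempt that is reset at its first $N_m$-strong time. Let $H_m\subseteq E$ be the set of edges traversed by $N_m$ independent probes of level $m$.

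In the rest of this subsection the sets $H_0,H_1,\ldots$ are fixed, and probabilities refer to a fresh run.

**Checkpoints.** Let $\tau_{-1}=0$. The *checkpoint* $\tau_m$ is the first $k_m$-strong time $t\ge\tau_{m-1}$ such that no edge of $H_m$ leaves $K_t$. Write $C_m=K_{\tau_m}$. Almost surely all checkpoints are finite, and $\tau_m\ge k_m\to\infty$. Let $D_0$ be the set of all runs, and define
$$D_m=\{C_m\ne C_{m-1}\}\quad(m\ge1),$$
$$\mathit{Stay}_m=\{C_m\text{ is good, and }s_t\in C_m\text{ for all }t\ge\tau_m\}\quad(m\ge0).$$
The cells are the sets $D_m\cap\mathit{Stay}_m$.

**Lemma 2.** *Up to a null set, the cells partition the runs satisfying $\varphi$.*

*Proof.* Consider a run that reaches a BSCC $B$ and traverses all its edges infinitely often. Then $K_t=B$ for all large $t$, and so $C_m=B$ for all large $m$. By (K2), $C_m=B$ implies $C_{m+1}=B$. By (K1), the run stays in $C_m$ from time $\tau_m$ on iff $C_m=B$. So the run lies in $D_m\cap\mathit{Stay}_m$ iff $B$ is good and $m$ is the least index with $C_m=B$. ∎

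**Gates.** Lemma 1 gives a known bound on $\mathbb P[D_m]$, so Fact 1 could already select $m$ with probability proportional to $\mathbb P[D_m]$. However, a factory with constant $\lambda$ that is called with probability about $1/\lambda$ may cost a constant in expectation, and there are infinitely many levels. We therefore guard the factory by events, called *gates*, that become impossible once the probes find all edges.

For $m\ge1$, let $\theta_m$ be the first time $t\ge1$ at which

1. $(s_{t-1},s_t)\notin H_{m-1}$, or
2. $K_t\ne\bot$ and no edge of $H_{m-1}$ leaves $K_t$.

Then $\theta_m\le\tau_{m-1}$. Moreover, $\theta_m$ is a discovery: this is immediate in case 1, and follows from (K3) in case 2. The two gates are the disjoint events
$$Z_{m,1}=\{\text{condition 1 holds at }\theta_m\},$$
$$Z_{m,2}=\{\text{condition 1 fails at }\theta_m,\text{ and the run leaves }K_{\theta_m}\text{ during }(\theta_m,\tau_m]\}.$$
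We keep them apart to save steps: the first is decided quickly, and the second is usually impossible. Put $z_{m,i}=\mathbb P[Z_{m,i}]$ and $y_{m,i}=\mathbb P[D_m\cap Z_{m,i}]$.

**Lemma 3.** *For all $m\ge1$ and $i\in\{1,2\}$:*

- (a) *$D_m\subseteq Z_{m,1}\cup Z_{m,2}$.*
- (b) *$y_{m,i}\le z_{m,i}/(2N_m^3)$.*
- (c) *If $H_{m-1}=E$, then $z_{m,i}=0$.*

*Proof.* Write $\theta=\theta_m$.

(a) A run outside both gates stays in $K_\theta$ during $[\theta,\tau_m]$. By (K2), $C_{m-1}=C_m=K_\theta$.

(b) Let $\mathit{Err}$ be the event that $C_{m-1}$ is not a BSCC. By (K2), $D_m\subseteq\mathit{Err}$. By Lemma 1,
$$\mathbb P[\mathit{Err}\mid\pi_\theta]\le\eta:=2^{-k_{m-1}}=1/(4N_m^3).$$
Since $\pi_\theta$ determines $Z_{m,1}$, we get $y_{m,1}\le\eta z_{m,1}$.

Let $W$ be the event that condition 1 fails at $\theta$ and $K_\theta$ is not a BSCC. It is also determined by $\pi_\theta$. We have $Z_{m,2}\subseteq W$, and so $y_{m,2}\le\eta\,\mathbb P[W]$. A run in $W\setminus Z_{m,2}$ has $C_{m-1}=K_\theta$, and hence lies in $\mathit{Err}$. So $z_{m,2}\ge(1-\eta)\mathbb P[W]$, which gives $y_{m,2}\le2\eta z_{m,2}$.

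(c) Condition 1 never holds, and $K_\theta$ is a BSCC. ∎

### 3.2 The monitor

A *try* of type $(m,i)$ is an attempt followed up to time $\tau_m$, with one exception: if $i=1$ and the run is not in $Z_{m,1}$, the try already ends at $\theta_m$. A try reveals whether its run is in $Z_{m,i}$, and whether it is in $D_m\cap Z_{m,i}$.

The procedure $\mathrm{Coin}(m,i)$ makes tries until one is in $Z_{m,i}$, and returns heads iff that try is in $D_m$. If $z_{m,i}>0$, its heads probability is $y_{m,i}/z_{m,i}$.

**Algorithm 1 (FaithfulMonitor).** Repeat the following *round*, with fresh randomness each time. Every try is reset when it ends, except the one kept in line 6.

1. Choose $m=0$ with probability $1/2$, and each pair $(m,i)$ with $m\ge1$, $i\in\{1,2\}$ with probability $1/(2N_m^3)$. With the remaining probability, end the round.
2. Sample $H_0,\ldots,H_m$ by probes.
3. If $m=0$, start an attempt, follow it up to time $\tau_0$, and go to line 7.
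4. Make one try of type $(m,i)$. If it is not in $Z_{m,i}$, end the round.
5. Apply Fact 1 with $\lambda=N_m^3$ to $\mathrm{Coin}(m,i)$. If the result is tails, end the round.
6. Make tries of type $(m,i)$ until one is in $D_m\cap Z_{m,i}$. Keep this attempt running.
7. If $C_m$ is good, follow the attempt for as long as it stays in $C_m$.
8. Reset, and end the round.

**Theorem 1.** *For every ω-regular property and every schedule, FaithfulMonitor is faithful on all chains with $p_{\min}\ge q$ and $p_\varphi>0$. The number of rounds is geometrically distributed with mean $2/p_\varphi$.*

*Proof.* Consider one round. We may imagine that the whole sequence $H=(H_0,H_1,\ldots)$ is drawn in advance, and that line 2 reveals part of it. Condition on $H$.

Line 5 is reached with positive probability only if $z_{m,i}>0$, and then Fact 1 applies by Lemma 3(b). Given the choice $(m,i)$, line 6 is therefore reached with probability
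$$z_{m,i}\cdot N_m^3\,\frac{y_{m,i}}{z_{m,i}}=N_m^3\,y_{m,i}.\tag{1}$$
The right-hand side is also correct if $z_{m,i}=0$. In particular, lines 1 to 6 terminate almost surely.

The run kept in line 6 is the first member of an i.i.d. sequence of runs that lies in $D_m\cap Z_{m,i}$. So its distribution is $\mathbb P[\,\cdot\mid D_m\cap Z_{m,i}]$. Let $X$ be a measurable set of runs. The probability that the round stays in line 7 forever, executing a run of $X$, is
$$\tfrac12\,\mathbb P[X\cap\mathit{Stay}_0]+\sum_{(m,i):\,y_{m,i}>0}\frac{1}{2N_m^3}\cdot N_m^3y_{m,i}\cdot\frac{\mathbb P[X\cap\mathit{Stay}_m\cap D_m\cap Z_{m,i}]}{y_{m,i}}.$$
By Lemmas 3(a) and 2, this equals
$$\tfrac12\sum_{m\ge0}\mathbb P[X\cap D_m\cap\mathit{Stay}_m]=\tfrac12\,\mathbb P[X\cap\varphi].$$
This value does not depend on $H$. Rounds are i.i.d., so each is the last one with probability $p_\varphi/2$, and the final run lies in $X$ with probability $\mathbb P[X\cap\varphi]/p_\varphi$. Every round almost surely makes finitely many resets. ∎

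**Performance.** Let $Q=n^2q^{-2n}$, and let $L$ be the number of indices $m$ with $N_m<Q$. Roughly speaking, only the first $L$ levels contribute to the cost. The *tower schedule* is given by $N_0=4$, $N_1=8$, and $N_{m+2}=2^{N_m}$.

**Theorem 2.** *On every chain with $p_{\min}\ge q$ and $p_\varphi>0$, FaithfulMonitor satisfies the following.*

- (a) *For every schedule, $\mathbb E(R)\le(40L+86)/p_\varphi$.*
- (b) *For the tower schedule, with absolute constants,*
$$\mathbb E(R)=O\!\left(\frac{\log^*(n/q)}{p_\varphi}\right),\qquad\mathbb E(T)=O\!\left(\frac{\log^*(n/q)}{p_\varphi}\cdot n\,c^2q^{-c-1}\right).$$
- (c) *For every nondecreasing unbounded $\psi:\mathbb N\to\mathbb N_{\ge1}$ there is a schedule, depending only on $\psi$ and $q$, for which $\mathbb E(R)\le(40\psi(n)+86)/p_\varphi$.*

*Proof.* (a) A probe cannot stop while its path is simple. So it traverses any given edge with probability at least $q^n$. Using $e^{-x}\le x^{-2}$ for $x>0$, we obtain
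$$e_m:=\mathbb P[H_m\ne E]\le n^2(1-q^n)^{N_m}\le Q/N_m^2.$$
Since $N_L\ge Q$ and $N_{m+1}\ge2N_m$, it follows that
$$\sum_{m\ge L}N_me_m\le2\qquad\text{and}\qquad\sum_{m\ge0}e_m\le L+2.\tag{2}$$

We count the attempts of a round. For $m=0$ there are $5$. For $(m,i)$, lines 2 and 4 make at most $2N_m+1$. Given $H$, lines 5 and 6 make none if $z_{m,i}=0$. Otherwise line 5 makes at most $z_{m,i}\cdot19N_m^3/z_{m,i}$ in expectation, and by (1) line 6 makes at most $N_m^3$. So the expected number of tries in these two lines is at most
$$20N_m^3\cdot\mathbf 1[z_{m,i}>0].\tag{3}$$
By Lemma 3(c) and (2), the expected number of attempts in a round is at most
$$\frac52+\sum_{m\ge1}\frac{2N_m+1}{N_m^3}+20\sum_{m\ge0}e_m\le20L+43.$$
By Wald's identity, we may multiply this by the expected number $2/p_\varphi$ of rounds.

(b) Here $L=O(\log^*Q)=O(\log^*(n/q))$. The bound on $T$ is proved in Appendix A.

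(c) For $m\ge1$, only finitely many $n$ satisfy $\psi(n)\le m$. Choose $N_m$ at least $n^2q^{-2n}$ for all of them. Then $L\le\psi(n)$. ∎

For comparison, with constant $\varepsilon$ and $q=p_{\min}$, the bound of [7, Theorem 3] on the steps of the bold monitor has order $n^2c\,q^{-c-1}/p_\varphi$. Since $c\le n$, our bound exceeds it by a factor of at most $O(\log^*(n/q))$.

## 4 The price of faithfulness

A property is a *safety* property if every word violating it has a prefix all of whose extensions violate it. Resetting at the first such prefix is faithful, needs only the labels, and achieves the optimal value $\mathbb E(R)=1/p_\varphi-1$. In this section $\varphi$ is any other ω-regular property.

**Reduction to reachability.** The words that violate $\varphi$, but all of whose prefixes have satisfying extensions, form a nonempty ω-regular language. It contains a word $w_1w_2^\omega$. By lengthening $w_1$ and replacing $w_2$ by a power, we may assume that the automaton reaches the same state on $w_1$ and on $w_1w_2$. Choose an ultimately periodic $w_3$ with $w_1w_3\models\varphi$. Then $w_1w_2^jw_3\models\varphi$ for every $j$, while $w_1w_2^\omega\not\models\varphi$.

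Given a chain with an absorbing goal $g$, we *expand* it as follows. Prepend a path spelling $w_1$, replace every state other than $g$ by a path spelling $w_2$, and replace $g$ by a lasso spelling $w_3$. This preserves $p_{\min}$ and increases the number of states by at most a constant factor. Runs correspond bijectively, with the same probabilities, and a run reaches $g$ iff its expansion satisfies $\varphi$.

The expansion can be simulated online. So a monitor for $\varphi$ yields a monitor for $\mathbf Fg$ with the same guarantee, the same number of resets, and no more steps. If the former reads only labels, the latter only reads whether the current state is $g$. It therefore suffices to prove our lower bounds for $\mathbf Fg$.

**Acceptance weights.** For a finite or infinite path $\pi$, let $x_j(\pi)$ be the probability that the $j$-th attempt is started and that the monitor, if shown $\pi$ in this attempt, would not reset along $\pi$. This event depends only on the private randomness and on $\rho_1,\ldots,\rho_{j-1}$. So a single run $\rho$ is the final run, and is executed in attempt $j$, with probability $x_j(\rho)\,\mathbb P[\{\rho\}]$. If the monitor is $\delta$-faithful, $\rho\models\varphi$, and $\mathbb P[\{\rho\}]>0$, then
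$$x_j(\rho)\le\mathbb P[R\ge j-1]\qquad\text{and}\qquad\sum_{j\ge1}x_j(\rho)\ge\delta/p_\varphi.\tag{4}$$

### 4.1 Chains with known minimal probability

Fix an integer $v\ge0$. For $d>v$, the *comb* $\mathcal M_d$ has initial state $s_0$ and the following transitions.

- For $i<d$, the state $s_i$ moves to $s_{i+1}$ or to $u_i$, each with probability $1/2$.
- For $i<v$, the state $u_i$ is absorbing.
- For $v\le i<d$, the state $u_i$ loops or moves to $g$, each with probability $1/2$.
- The state $s_d$ moves to $g$, which is absorbing.

The comb has $2d+2$ states, its strongly connected components are singletons, and it reaches $g$ with probability $p_\varphi=2^{-v}$.

**Theorem 3.** *Let $\varphi$ be a non-safety ω-regular property. Consider a monitor that is $\delta$-faithful on all chains with $p_{\min}\ge1/2$. For every $v\geq 0$, the following hold on the expansions of the combs $\mathcal M_d$.*

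- (a) *$\mathbb E(R)\to\infty$ as $d\to\infty$.*
- (b) *Suppose the monitor satisfies $\mathbb E(T)\le\beta(n)/p_\varphi$ on all chains with $p_{\min}\ge1/2$, where $\beta$ is elementary. Then $\mathbb E(R)\ge\gamma\log^*(d)/p_\varphi$ for all large $d$, where $\gamma>0$ depends only on $\varphi$, $\beta$, and $\delta$.*

Intuitively, the monitor cannot accept a long stay in $u_i$ before it has visited $u_i$ in an earlier attempt, because $u_i$ might be a trap. So it must compensate in later attempts. Sufficiently different depths $i$ need disjoint ranges of attempts.

*Proof.* We work with $\mathbf Fg$. The reduction changes $\beta$ into another elementary function, which we again call $\beta$ and take to be nondecreasing. Fix an integer $r\ge1$, and put $B=r/p_\varphi$.

*Claim.* For every integer $a\ge1$ there is an integer $a'>a$, independent of $d$, with the following property. If $d\ge a'$ and $\mathbb E(R)\le B$ on $\mathcal M_d$, then
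$$\sum_{a<j\le a'}\mathbb P[R\ge j-1]\ \ge\ \frac{\delta}{4p_\varphi}.$$

Let $i$ be the least integer with $i>v$ and $a^22^{-i}\le\delta/4$. Let $\mathcal M'$ be the comb cut off at depth $i$, in which $s_i$ moves to $u_i$ with probability $1$ and $u_i$ is absorbing. It has $2i+3$ states and reaches $g$ with probability at least $2^{-v-1}$. Write $x'_j$ for the acceptance weights in $\mathcal M'$, and put $\pi^h=s_0\cdots s_iu_i^h$.

In $\mathcal M'$ the run $s_0\cdots s_iu_i^\omega$ has positive probability and violates the property. So its weights are $0$, and $x'_j(\pi^h)\to0$ as $h\to\infty$, for every $j$. Choose $h\geq 1$ such that
$$\sum_{j\le a}x'_j(\pi^h)\le\delta/4,\tag{5}$$
and set $a'=\lceil2^{i+h+3}B/\delta\rceil$. Note that $a'>\max\{a,i\}$.

Now consider the run $\rho=\pi^hg^\omega$ of $\mathcal M_d$. It has probability $2^{-i-h-1}$. The runs of $\mathcal M_d$ and $\mathcal M'$ can be coupled so that they agree unless they reach $s_i$, which has probability $2^{-i}$. Hence
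$$x_j(\rho)\le x_j(\pi^h)\le x'_j(\pi^h)+(j-1)2^{-i},$$
and so $\sum_{j\le a}x_j(\rho)\le\delta/2$. For the late attempts, Markov's inequality gives
$$\sum_{j>a'}x_j(\rho)\le2^{i+h+1}\,\mathbb P[R\ge a']\le2^{i+h+1}B/a'\le\delta/4.$$
By (4), the sum in the claim is at least $\delta/p_\varphi-3\delta/4\ge\delta/(4p_\varphi)$. This proves the claim.

(a) Let $a_0=1$, $a_{t+1}=a_t'$, and $J=\lfloor4r/\delta\rfloor+1$. Suppose that $d\ge a_J$ and $\mathbb E(R)\le B$. Adding the claim over $J$ disjoint ranges gives
$$\mathbb E(R)=\sum_{j\ge2}\mathbb P[R\ge j-1]\ge\frac{J\delta}{4p_\varphi}>B,$$
a contradiction. So $\mathbb E(R)>r/p_\varphi$ for all $d\ge a_J$. Since $r$ is arbitrary, (a) follows.

(b) In $\mathcal M'$, attempt $j$ is started and follows $\pi^h$ without a reset with probability $2^{-i}x'_j(\pi^h)$. Such an attempt takes at least $h$ steps, and is almost surely reset later. Therefore
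$$h\,2^{-i}\sum_jx'_j(\pi^h)\le\mathbb E_{\mathcal M'}(T)\le2^{v+1}\beta(2i+3).$$
So (5) holds for $h=\lceil2^{i+v+3}\beta(2i+3)/\delta\rceil$. With this choice, $a'+r+v$ is bounded by an elementary function of $a+r+v$, which depends only on $\beta$ and $\delta$. Each iteration thus increases $\log^*(a_t+r+v)$ by at most a constant. Hence there is $\Gamma=\Gamma(\beta,\delta)$ such that $\log^*a_J\le\Gamma r$ whenever $r\ge v$.

For large $d$, take $r=\lfloor(\log^*d-1)/\Gamma\rfloor$. Then $d\ge a_J$, and so $\mathbb E(R)>r/p_\varphi$. ∎

For $q=1/2$, the monitor of Theorem 2(b) meets the hypothesis of Theorem 3(b), and so the two bounds on resets match. The case $v=0$ is worth noting. There almost every run is correct, and yet the expected number of resets of any faithful monitor is unbounded.

### 4.2 General and partially observable chains

Enforcement needs neither a bound on $p_{\min}$ [7] nor observable states [6]. For faithful monitors both matter. Part (a) below uses the familiar argument that rare transitions cannot be told from absent ones (see e.g. [1,5]).

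**Proposition 1.** *Let $\varphi$ be a non-safety ω-regular property.*

- (a) *Suppose a monitor enforces $\varphi$ on all chains. For every $\eta\in(0,1)$ there are a chain with $p_\varphi=1$ and a set $X$ of runs such that $\mathbb P[X]=1-\eta$, but the final run lies in $X$ with probability at most $\eta$. In particular, no monitor is $\delta$-faithful on all chains.*
- (b) *There are two chains with $p_{\min}=1/2$ such that every monitor that reads only labels and is $\delta$-faithful on both has $\mathbb E(R)=\infty$ on the first.*

*Proof.* (a) Let $s$ move to $g$ with probability $\eta$, and to $u$ otherwise. Let $u$ move to $g$ with probability $\xi$, and loop otherwise. Let $X$ be the set of runs visiting $u$.

For $\xi=0$ the final run is almost surely $sg^\omega$. Choose $t\ge1$ with $\mathbb P[T\le t]\ge1-\eta/2$ in this chain. Now let $\xi=\eta/(2t)$. Couple the two executions by using the same private randomness and the same first step in each attempt. With probability at least $1-\eta/2$, none of the first $t$ steps taken from $u$ leads to $g$. If this holds and $T\le t$ in the first chain, the two executions coincide. So the final run is $sg^\omega$ with probability at least $1-\eta$.

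(b) In the first chain, $s$ moves to $u$, and $u$ loops or moves to $g$, each with probability $1/2$. In the second, $s$ instead moves to $u$ or to a new absorbing state $u'$, each with probability $1/2$. The states $u$ and $u'$ have the same label. Write $x_j$ and $x_j'$ for the weights in the two chains.

Every set of runs is at least half as likely in the second chain as in the first. So for every $j$,
$$x_j(su^hg^\omega)\le2^{j-1}x'_j(su^h)=2^{j-1}x'_j(s(u')^h).$$
The right-hand side tends to $0$ as $h\to\infty$, because $s(u')^\omega$ is a violating run of positive probability. If $\mathbb E(R)<\infty$ on the first chain, then the first inequality of (4) and dominated convergence give $\sum_jx_j(su^hg^\omega)\to0$. This contradicts the second inequality of (4). ∎

## 5 Conclusions

A randomized monitor that observes states and knows a lower bound on the transition probabilities can make an otherwise unknown finite chain behave exactly as if it were conditioned on an ω-regular property of positive probability. For non-safety properties and an elementary budget of steps, this costs a worst-case factor of $\Theta(\log^*n)$ in resets.

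Our lower bound concerns the dependence on $n$ and $p_\varphi$ for $q=1/2$. We do not claim that the dependence on $q$, the constants, or the bound on steps are optimal, and we have not evaluated the monitor experimentally.

## A Technical Proofs

### A.1 The length of an attempt

Let $\sigma_k$ be the first $k$-strong time whose candidate is a BSCC. A probe of level $m$ ends by time $\sigma_{N_m}$. Also $\theta_m\le\sigma_0$ and, by induction on $m$, $\tau_m\le\sigma_{k_m}$. Put
$$A(k)=4c^2q^{-c}(k+n\ell).$$

**Lemma 4.** *After any finite path, the expected remaining time until $\sigma_k$ is at most $A(k)$. A strongly connected set that is not a BSCC is left after at most $cq^{-c}$ expected steps.*

*Proof.* Starting in a strongly connected set, any given edge with source in that set is traversed within $c$ steps with probability at least $q^c$. This proves the second statement. It also shows that a BSCC is reached in at most $ncq^{-c}$ expected steps, and that its at most $c\ell$ edges are all traversed in at most $c^2\ell q^{-c}$ further expected steps.

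From then on the candidate is the BSCC, and there are no more discoveries. There have been at most $n\ell$ of them. So it suffices to complete $\ell(k+n\ell)$ tours, each departing from every state of the BSCC. A given state is reached and departed from within $c$ steps with probability at least $q^{c-1}$. Hence a tour takes at most $c^2q^{1-c}$ expected steps. Since $\ell q\le2$, the total is at most
$$c^2q^{-c}\big(n+\ell+2(k+n\ell)\big)\le A(k).\qquad∎$$

### A.2 The probability of passing a gate

We now regard $z_{m,i}$ as a random variable depending on $H$. For $j\ge0$ define
$$f_j=\mathbb E(z_{j+1,1})+\mathbb P[z_{j+1,2}>0].$$

**Lemma 5.** $\sum_{j\ge0}N_jf_j\le3n\ell L+4$.

*Proof.* Write $N=N_j$. Take a fresh run, and let $t$ be its first $N$-strong time. Then $\pi_t$ is distributed like a probe of level $j$. By Lemma 1, $K_t$ is a BSCC except with probability $2^{-N}$. If it is a BSCC, then $\theta_{j+1}\le t$. In that case the run can lie in $Z_{j+1,1}$ only if $\pi_t$ has an edge used by none of the $N$ probes defining $H_j$.

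Among $N+1$ probes, at most $|E|\le n\ell$ have an edge used by no other. By symmetry (the usual leave-one-out argument),
$$\mathbb E(z_{j+1,1})\le2^{-N}+n\ell/N.$$

Next suppose $z_{j+1,2}>0$. Then some path consisting of edges of $H_j$ has a candidate $K$ that is not a BSCC and that no edge of $H_j$ leaves. Some probe of level $j$ visits $K$. That probe then remains in $K$, and its last candidate is contained in $K$. By (K1), this candidate is not a BSCC. Lemma 1 and a union bound give
$$\mathbb P[z_{j+1,2}>0]\le N2^{-N}.$$

Together, $Nf_j\le n\ell+N(N+1)2^{-N}\le3n\ell$. We use this bound for $j<L$. For $j\ge L$ we use $f_j\le2e_j$, which follows from Lemma 3(c), and then (2). ∎

### A.3 Proof of the bound on steps in Theorem 2(b)

Let $S$ be the number of steps in a round, not counting line 7 if $C_m$ is a BSCC. The uncounted steps belong to the final run. So Wald's identity gives $\mathbb E(T)\le2\,\mathbb E(S)/p_\varphi$.

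For the tower schedule and $m\ge1$ we have $k_m=2+3N_{m-1}\le4N_{m-1}$. Moreover,
$$A(k)=A(0)\Big(1+\frac{k}{n\ell}\Big)\le(k+1)A(0).$$

By Lemma 4, the choice $m=0$ and the counted executions of line 7 contribute $O(A(0))$ to $\mathbb E(S)$. For $m\ge1$, lines 2 and 4 contribute at most
$$\sum_{m\ge1}\frac{2N_mA(N_m)+A(k_m)}{N_m^3}=O(A(0))\sum_{m\ge1}\frac1{N_m}=O(A(0)).$$

It remains to consider lines 5 and 6. Given $H$, Lemma 4 bounds the expected length of a try of type $(m,1)$ by $A(0)+z_{m,1}A(k_m)$, and that of a try of type $(m,2)$ by $A(k_m)$. The tries are i.i.d., and whether a try is made is decided before it starts. So by (3), Wald's identity, and Lemma 3(c), these lines contribute at most
$$10\sum_{m\ge1}\mathbb E\Big(\mathbf 1[z_{m,1}>0]\big(A(0)+z_{m,1}A(k_m)\big)+\mathbf 1[z_{m,2}>0]\,A(k_m)\Big)$$
$$\le\ 10\,A(0)\sum_{j\ge0}\Big(3e_j+\frac{4N_jf_j}{n\ell}\Big).$$
By (2) and Lemma 5, this is $O((L+1)A(0))$. Finally, $A(0)\le8nc^2q^{-c-1}$ and $L+1=O(\log^*(n/q))$. ∎
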